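# Brockett's Condition Is Not Necessary for Static Feedback Stabilization of Caputo Fractional Order Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the control systems ${}^CD^\alpha x_1=u_1$, ${}^CD^\alpha x_2=u_2$, ${}^CD^\alpha x_3=f(x_1,x_2)u_1$, where $f\in C^2$ and $\partial f/\partial x_2(0)\ne0$. They include the chained nonholonomic integrator and, after a change of control, the unicycle. For $\alpha=1$, Brockett's condition excludes their stabilization by a continuous function of the state. We prove that, for every $\alpha\in(0,1)$ and every finite $k$, an explicit $C^k$ function of the current state makes the origin locally asymptotically stable, with a power rate of decay. Stability refers to the usual Caputo initial value problem without disturbances. It follows that the Krasnosel'skii–Zabreiko index theorem also fails for Caputo systems in dimensions $n\ge3$. The construction uses the remainder in the estimate for the fractional derivative of a convex Lyapunov function as a control resource.

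## Introduction

Gomoyunov [11] proved that the inequality

$$
{}^CD^\alpha V(x(t))\le\langle\nabla V(x(t)),{}^CD^\alpha x(t)\rangle \tag{0.1}
$$

holds for smooth convex $V$ along motions that need not be differentiable. He used it to justify an aiming procedure that reads only the current states, although the controlled system has memory. Inequality (0.1), for which see also [1, 2, 5, 17], is the usual way to apply Lyapunov's direct method to Caputo systems (see [16] for a recent treatment of the method). This paper asks whether a feedback that reads only the current state is subject to the same topological restrictions as in the first order case.

For ordinary differential equations, an asymptotically stable equilibrium in $\mathbb R^n$ has index $(-1)^n$ [12, §52]. Hence $\dot x=g(x,u)$ can be stabilized by a continuous feedback $u=U(x)$ only if the image of $g$ contains a neighbourhood of zero. This is Brockett's condition [4, 18], refined in [6, 9, 13]. Nonholonomic systems violate it. They are therefore stabilized by time-periodic feedback [10], by discontinuous sampled feedback [7], or by dynamic feedback with a suitably initialized auxiliary state [14].

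The standard tools for Caputo systems do not get past this obstruction. A Lyapunov function that makes the right-hand side of (0.1) negative definite would also prove asymptotic stability for $\alpha=1$. The linearization theorem [8] requires a nonsingular Jacobian, and then Brockett's condition holds. To the best of our knowledge, it has not been decided whether the condition is necessary for $\alpha<1$.

We show that it is not, for any $\alpha\in(0,1)$. For the three-dimensional systems described in the abstract and any finite $k$, Theorem 5.1 gives a $C^k$ feedback, depending on $\alpha$, such that every solution with a sufficiently small initial value satisfies

$$
\|x(t)\|\le C\min\{\|x(0)\|^{1/2},\,t^{-\theta}\},\qquad \theta>0.
$$

The feedback uses no clock, no auxiliary state and no past values, and no initial value near the origin is excluded.

The mechanism is the difference between the two sides of (0.1). A motion that runs along a convex surface is pushed by this remainder towards the convex side. Thus the outgoing motions that topology forces on the first order system turn into short pulses. A second remainder of the same kind makes these pulses move the unactuated coordinate towards zero. The use of oscillations to move that coordinate is classical (see [10]). The main task here is to show that a static feedback excites them whenever they are needed, for all small initial values.

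Sect. 1 collects properties of the fractional derivative, and Sect. 2 contains two comparison lemmas. The system and the feedback are described in Sect. 3. The pulses are studied in Sect. 4, and the stabilization theorem is proved in Sect. 5. Sect. 6 gives examples and the consequence for the index. Sect. 7 discusses the scope of the result.

## 1. Notation and Auxiliary Results

Let $\alpha\in(0,1)$ be fixed. The Riemann–Liouville integral and the Caputo derivative are

$$
(I^\alpha g)(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-\tau)^{\alpha-1}g(\tau)\,d\tau,\qquad {}^CD^\alpha\varphi=\frac d{dt}I^{1-\alpha}(\varphi-\varphi(0)).
$$

Let $\mathcal M$ be the set of scalar functions $\varphi=\varphi(0)+I^\alpha g$, where $g$ is locally bounded, left-continuous and zero on $(-\infty,0]$. We put $\varphi(t)=\varphi(0)$ for $t<0$. These functions are locally Hölder continuous of order $\alpha$ [11, Proposition 1.1]. A hypothesis such as $|\varphi|\le1$ is always required only up to the latest time under consideration.

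### 1.1. Pointwise Form of the Derivative

On $(-\infty,t)$ consider the measure $\mu_t(d\tau)=\frac{\alpha}{\Gamma(1-\alpha)}(t-\tau)^{-1-\alpha}d\tau$. Define

$$
D\varphi(t)=\lim_{\varepsilon\downarrow0}\int_{-\infty}^{t-\varepsilon}(\varphi(t)-\varphi(\tau))\,\mu_t(d\tau),\qquad
R[\varphi](t)=\int_{-\infty}^t(\varphi(t)-\varphi(\tau))^2\,\mu_t(d\tau).
$$

Note that $\sqrt{R[\,\cdot\,](t)}$ is a seminorm.

**Proposition 1.1.** *Let $\varphi=\varphi(0)+I^\alpha g\in\mathcal M$. Then:*

*(A.1) $D\varphi(t)=g(t)$ for every $t$.*

*(A.2) If $t>0$ and $\varphi(t)=\min_{[0,t]}\varphi$, then $D\varphi(t)\le-(\varphi(0)-\varphi(t))\,t^{-\alpha}/\Gamma(1-\alpha)$.*

*(A.3) For $V\in C^2$,*

$$
D(V\circ\varphi)(t)=V'(\varphi(t))D\varphi(t)-\int_{-\infty}^t\big[V(\varphi(\tau))-V(\varphi(t))-V'(\varphi(t))(\varphi(\tau)-\varphi(t))\big]\mu_t(d\tau).
$$

*Moreover, $\varphi^2\in\mathcal M$ and $D\varphi^2=2\varphi D\varphi-R[\varphi]$.*

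*Proof.* By [15, Lemma 6.1], the truncated integral defining $D\varphi(t)$ equals $\int_0^\infty\mathcal K(v)g(t-\varepsilon v)\,dv$, where $\mathcal K\ge0$ is a fixed function with integral one. This gives (A.1).

Property (A.2) is the known extremum principle (see [3]). The integrand is nonpositive, and we keep only the part with $\tau<0$.

The identity in (A.3) follows from the definition of $D$, and its integral converges by Hölder continuity. By [11, Corollary 3.2], $\varphi^2-\varphi(0)^2$ is the fractional integral of a locally bounded function. The formula with $\mathcal K$ identifies this function almost everywhere with $2\varphi g-R[\varphi]$, which is left-continuous. $\square$

For convex $V$, the integral in (A.3) is the remainder in (0.1). It appears in the proof of [11, Proposition 3.1].

### 1.2. Influence of the Past

For $\varphi\in\mathcal M$, let $\varphi^{t_0}=\varphi(0)+I^\alpha(\mathbf 1_{(0,t_0]}D\varphi)$ be its free continuation after the time $t_0$.

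**Proposition 1.2.** *Let $\varphi\in\mathcal M$, $|\varphi|\le1$, $A\ge0$ and $H\in(0,\infty]$. With $C$ depending only on $\alpha$:*

*(B.1) If $D\varphi\le A$ on $[t_0-H,t_0]$, then*

$$
\dot\varphi^{t_0}(t)\ge-A(t-t_0)^{\alpha-1}/\Gamma(\alpha)-1/H,\qquad t>t_0. \tag{1.1}
$$

*If also $D\varphi\ge-A$ on $[t_0,t]$, then $\varphi(t)-\varphi(t_0)\ge-C(A+H^{-\alpha})(t-t_0)^\alpha$.*

*(B.2) If $|D\varphi|\le A$ on $[t-H,t]$, then*

$$
|\varphi(t)-\varphi(\tau)|\le C(A+H^{-\alpha})(t-\tau)^\alpha\quad(\tau\le t),\qquad R[\varphi](t)\le C(A+H^{-\alpha}).
$$

*Proof.* For $t>t'$ we have the classical formula

$$
\varphi^{t'}(t)=\frac{\sin\pi\alpha}{\pi}\int_{-\infty}^{t'}\Big(\frac{t-t'}{t'-\tau}\Big)^\alpha\frac{\varphi(\tau)}{t-\tau}\,d\tau .
$$

Indeed, the kernel has integral one, and Euler's beta integral verifies the formula for each function $(\tau-\sigma)_+^{\alpha-1}$ with $\sigma<t'$. Fubini's theorem gives the general case. The logarithmic derivative of the kernel in $t$ is at most $1/(t-t')$ in absolute value. Hence $|\dot\varphi^{t'}(t)|\le1/(t-t')$.

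Take $t'=t_0-H$. Then (1.1) follows from

$$
\dot\varphi^{t_0}(t)=\dot\varphi^{t'}(t)-\frac{1-\alpha}{\Gamma(\alpha)}\int_{t'}^{t_0}(t-\tau)^{\alpha-2}D\varphi(\tau)\,d\tau .
$$

For $t-t_0\le H$, integrate (1.1) and add the contribution of $D\varphi$ on $[t_0,t]$. This gives the second assertion of (B.1). For $t-t_0>H$, it follows from $|\varphi|\le1$.

The Hölder estimate in (B.2) follows from (B.1) for $\pm\varphi$ when $t-\tau\le H/2$, and from $|\varphi|\le1$ otherwise. The bound for $R$ follows from $\int_0^\infty\min\{L^2v^{2\alpha},4\}v^{-1-\alpha}dv=CL$. $\square$

Taking $H=\infty$ and rescaling $\varphi$, we obtain

$$
R[\varphi](t)\le C\sup_{[0,t]}|\varphi|\,\sup_{[0,t]}|D\varphi|,\qquad\varphi\in\mathcal M. \tag{1.2}
$$

## 2. Comparison Lemmas

The first lemma localizes the extremum principle by the usual penalization argument.

**Lemma 2.1.** *Let $\varphi$ be continuous, $|\varphi|\le1$, and let $D\varphi$ exist at every point. Suppose that $\varphi\le\varphi(t)+\Omega$ on $[t-H,t]$ and $0<2\Delta\le H\le\infty$. Then there is $\tau\in[t-\Delta,t]$ such that*

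$$
\varphi(\tau)\ge\varphi(t),\qquad D\varphi(\tau)\ge-C(\Omega\Delta^{-\alpha}+H^{-\alpha}).
$$

*Proof.* Put $y(\sigma)=\Omega(1-(t-\sigma)/\Delta)_+$, and let $\tau$ maximize $\varphi+y$ on $[t-\Delta,t]$. The maximum is at least $\varphi(t)+\Omega$. Hence $\varphi(\tau)\ge\varphi(t)$, and $\tau$ also maximizes $\varphi+y$ on $[t-H,t]$. Therefore $D(\varphi+y)(\tau)\ge-CH^{-\alpha}$. Finally, $Dy(\tau)\le\Omega\Delta^{-\alpha}/\Gamma(2-\alpha)$. $\square$

The second lemma shows that memory cannot push a function back across a layer in which its derivative is almost as large as at any recent time.

**Lemma 2.2.** *Let $\varphi\in\mathcal M$, $|\varphi|\le1$, $0<\eta\le\Omega\le1$, $0<H^{-\alpha}\le\varepsilon$ and $20\varepsilon\Omega\le A\eta$. Suppose that*

$$
D\varphi\le A+\varepsilon,\qquad\varphi\ge\varphi(t_0)-\Omega\qquad\text{on }[t_0-H,t_0].
$$

*Suppose also that $D\varphi(t)\ge A-\varepsilon$ whenever $t\in(t_0,t_1]$ and $\varphi(t_0)-\eta\le\varphi(t)\le\varphi(t_0)$. Then $\varphi>\varphi(t_0)-\eta$ on $[t_0,t_1]$.*

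*Proof.* Put $\hat\varphi(t)=\varphi(\min\{t,t_0\})$ and $\delta=(2\Omega/A)^{1/\alpha}$. The hypotheses give $\delta\le H$ and $\varepsilon\le A/20$.

Since $D\varphi^{t_0}=0$ after $t_0$, inequality (1.1) gives, for $0<t-t_0\le\delta$,

$$
D\hat\varphi(t)=-\frac1{\Gamma(1-\alpha)}\int_{t_0}^t\frac{\dot\varphi^{t_0}(\sigma)}{(t-\sigma)^\alpha}\,d\sigma\le A+\varepsilon+\frac{\delta^{1-\alpha}}{\Gamma(2-\alpha)H}\le A+3\varepsilon .
$$

For $t-t_0>\delta$, the definition of $D$ gives $D\hat\varphi(t)\le\Omega\delta^{-\alpha}+2H^{-\alpha}\le A-\varepsilon$.

Let $y=I^\alpha(4\varepsilon\mathbf 1_{(t_0,t_0+\delta]})$, so that $0\le y\le10\varepsilon\Omega/A\le\eta/2$. The function $v=\varphi-\hat\varphi+y$ vanishes up to $t_0$. If the conclusion fails, $v$ reaches $-\eta/2$ at a first time $t\le t_1$. At that time $\varphi(t)-\varphi(t_0)\in[-\eta,0]$, so the above estimates give $Dv(t)\ge0$. This contradicts (A.2). $\square$

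## 3. Nonholonomic Control System of Fractional Order

Consider the system

$$
{}^CD^\alpha x_1=u_1,\qquad{}^CD^\alpha x_2=u_2,\qquad{}^CD^\alpha x_3=f(x_1,x_2)\,u_1,\qquad t\ge0, \tag{3.1}
$$

with the initial condition $x(0)=x_0\in\mathbb R^3$. We assume:

(f.1) The function $f$ is of class $C^2$ near the origin.

(f.2) $\partial f/\partial x_2(0)\ne0$.

Condition (f.2) is the Lie bracket condition at the origin. The right-hand side of (3.1) never takes a value $(0,0,\varepsilon)$ with $\varepsilon\ne0$, so Brockett's condition is violated.

Linear changes of variables commute with ${}^CD^\alpha$. Replace $x_3$ by $x_3-f(0)x_1$. Replace $x_2$ by $\langle\nabla f(0),(x_1,x_2)\rangle$, and change $u_2$ accordingly. Then rescale $x_1,x_3,u_1$ by a common factor. In this way we may assume

$$
f(0)=0,\qquad\nabla f(0)=(0,1),\qquad|\partial^2f/\partial x_1^2(0)|\le1 .
$$

Put

$$
s=x_1,\quad b=x_2-x_1^2,\quad z=x_3,\quad q=s+z,\quad\rho=\sqrt{q^2+z^2},\quad\psi(s)=f(s,s^2).
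$$

There is $\varepsilon_0\in(0,1/8]$ such that, for $\|x\|\le\varepsilon_0$,

$$
|f|\le\tfrac12,\qquad|\psi(s)|\le Cs^2,\qquad|f-\psi(s)|\le C|b|,\qquad s\psi'(s)\ge s^2/2. \tag{3.2}
$$

Let $k\ge1$ be an integer and $K=\lceil9/\alpha\rceil$. Choose an even $N\ge N_0(\alpha)$, where $N_0(\alpha)$ is specified in Sect. 4.1, and an odd $J\ge\max\{4N,k+3\}$. Define

$$
w=\rho^N,\qquad M=w^{J-2},\qquad\lambda=Mw^K=\rho^P,\qquad P=N(J-2+K),\qquad\beta=b/w .
$$

For integers $i<j$, fix a $C^\infty$ function $\chi_{i,j}:\mathbb R\to[0,1]$ that equals one on $[i,j]$ and zero outside $(i-1,j+1)$. Put $\chi=\chi_{-2,5}(\beta)$ and $\zeta=1-\chi_{-1,1}(q/\rho^2)$. The feedback is

$$
\begin{gathered}
u_1=-\lambda q+M\chi,\qquad u_2=2su_1+F,\\
F=-b^J-\rho^4M\chi_{2,3}(\beta)+\rho^6M\big(\chi_{-4,-1}(\beta)-\chi_{1,7}(\beta)+\zeta\,\chi_{9,10}(\beta)\big).
\end{gathered} \tag{3.3}
$$

The terms containing $M$ are set to zero when $\rho=0$. They are supported in $\{|b|\le11w\}$ and are smooth outside the origin. Their derivatives of order $j\le k$ are $O(w^{J-2-j})$ near the origin. The other terms are polynomial. Hence (3.3) is of class $C^k$ and vanishes at the origin.

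Cut off the closed-loop vector field outside the ball $\|x\|\le\varepsilon_0$. By [11, Theorem 2.1], there is a unique solution on $[0,\infty)$, and its coordinates belong to $\mathcal M$. Put $R=R[s]$. For $t>0$, while the solution stays in the ball, (A.3) gives

$$
Ds=u_1,\qquad Dz=fu_1,\qquad Dq=(1+f)u_1,\qquad Db=F+R. \tag{3.4}
$$

The feedback works as follows. Away from the surface $b=0$, the variables $b$ and $q$ move slowly towards zero. A motion that enters the layer $-3\le\beta\le6$ is captured and runs along the surface with $u_1\approx M$. For $\alpha=1$ the term $R$ is absent, and this motion escapes from the origin. For $\alpha<1$, the term $R$ grows until it exceeds the holding force $\rho^4M$, and the motion is ejected upwards.

The term with $\chi_{9,10}$ permits a return only when $q\approx0$, that is, when $s\approx-z$. For $f=x_2$, formula (A.3) then suggests $D(z-s^3/3)\approx sR\approx-zR$. The next two sections make this description precise.

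## 4. Pulses of the Closed-Loop System

### 4.1. A Priori Estimates

Let $\rho_0=\rho(0)>0$. Define

$$
t_*=\rho_0^{-P/\alpha},\qquad H(t)=\tfrac12\max\{t,t_*\},\qquad r(t)^{P+1}=\rho_0\max\{t,t_*\}^{-\alpha},
$$

and let $W(t)=[t-H(t),t]$. The function $r$ is nonincreasing and equals $\rho_0$ for $t\le t_*$. Also, $r(\tau)\le2r(t)$ on $W(t)$ and $r^{P+1}\le H^{-\alpha}\le2r^P$.

Throughout this section we work on a finite segment $[0,\vartheta]$ on which

$$
r/10\le\rho\le r^{1-11/P},\qquad|b|\le\varepsilon_0/2. \tag{4.1}
$$

All assertions concern times not exceeding $\vartheta$. In particular, the last pulse defined below may be cut off at $\vartheta$.

The constants $C,c>0$ may depend on $\alpha$, $f$ and the feedback, but not on $x_0$, $t$ or $\vartheta$. The symbol $o(\cdot)$ refers to $x_0\to0$, uniformly in $t$ and $\vartheta$. The value $\|x_0\|$ is always assumed sufficiently small. Quantities written without an argument are evaluated at the time $t$ under discussion.

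We write $X\lesssim Y$ if $X\le Cr^{-j}Y$ with an exponent $j$ that **depends only on $\alpha$**, and not on $N$ or $J$. Only finitely many such exponents occur. We choose $N_0(\alpha)\ge100$ so large that, for each of them, $r^{-j}w^{1/4}$ and $r^{-j}w^{1-\alpha}$ are $o(r^{20})$ and $N_0\ge2j$. We also require

$$
2\alpha/N_0<1-\alpha,\qquad4^{N_0}>2\Gamma(1-\alpha). \tag{4.2}
$$

By (4.1), for $0\le i\le P$ and $\tau\in W(t)$ we have $\rho(\tau)^i\le Cr^{-11}\rho(t)^i$ and $\rho(t)^i\le Cr^{-11}\rho(\tau)^i$. Thus each of $w,M,\lambda$ has comparable values, in the sense of $\lesssim$, throughout $W(t)$. Moreover, $\lambda\lesssim H^{-\alpha}\lesssim\lambda$.

We measure lengths of time by

$$
T(\nu)=(\nu M)^{-1/\alpha},\qquad\Delta=T(w^{-1/2}).
$$

For $\nu\ge w^4$ we have $T(\nu)=o(H)$.

The derivatives $Ds,Dq,Dz$ are $\lesssim M$ in absolute value, and they are $\lesssim\lambda$ when $\beta\notin(-3,6)$. By (B.2),

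$$
R\lesssim M,\qquad q\text{ and }z\text{ vary by }o(\rho^2)\text{ on }[t-2\Delta,t]. \tag{4.3}
$$

**Proposition 4.1.** *The following statements hold.*

*(C.1) Let $\nu\ge w$ and $R\le\nu M$ on $[t-T(\nu),t]$. Then $|b(t)|^J\le C\nu M$, unless $t\le T(\nu)$ and $|b(t)|\le|b(0)|$.*

*(C.2) Either $|b(t)|^J\lesssim M$, and hence $|b(t)|\le w/\rho$, or else $t\le T(1)$ and $|b(t)|\le\min\{|b(0)|,Ct^{-\alpha/J}\}$.*

*If $\beta(t')\in[-3,6]$ for some $t'\in[0,t]$, then also:*

*(C.3) Either $t\ge2T(w^{1/2})$ or $|b(0)|^J\lesssim Mw^2$. In both cases $|b|\le w(t)/\rho(t)$ on $[t-T(w^{1/2}),t]$.*

*(C.4) For each sign there is $\tau\in[t-\Delta,t]$ such that*

$$
\pm b(\tau)\ge\pm b(t),\qquad\pm Db(\tau)\ge-Mw^{1/4}.
$$

*Here $\Delta$ may be replaced by any number in $[\Delta/2,2\Delta]$.*

*Proof.* Choose the sign so that $\pm b(t)=|b(t)|$. Apply Lemma 2.1 to $\pm b$ with $\Omega=2$, $H=\infty$ and the length $T(\nu)$. If the resulting time $\tau$ is nonpositive, we are in the exceptional case of (C.1). If $|\beta(\tau)|\le11$, then $|b(\tau)|^J\lesssim Mw^2$. Otherwise

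$$
-C\nu M\le\pm Db(\tau)\le-|b(\tau)|^J+\nu M .
$$

This proves (C.1).

By (4.3), we may use (C.1) with a number $\nu$ such that $1\le\nu\lesssim1$. In the exceptional case, with $t>0$, use it again with the larger $\nu$ for which $T(\nu)=t/2$. This gives the alternative in (C.2). The bound $|b|^J\lesssim M$ implies $|b|\le Cw\rho^{-3N/J}\le w/\rho$.

To prove (C.3), let $t<2T(w^{1/2})$, so that $[0,t]\subset W(t)$. Suppose that $|b(0)|>12w(0)$. Let $\tau\le t'$ be the first time when $|b|=11.5w(0)$ or $|\beta|=11$. On $[0,\tau]$ we have $\chi=0$. Thus (B.2) gives $\rho=\rho_0(1+o(1))$ and $R\lesssim\lambda$ there, and so $|b(\tau)|=11.5w(0)$. Now (A.2) gives $|Db(\tau)|\gtrsim Mw^{3/2}$, whereas (3.4) gives $|Db(\tau)|\lesssim Mw^2$. This contradiction proves the first assertion of (C.3). Together with (C.2), it gives $|b|^J\lesssim M$ on $[t-T(w^{1/2}),t]$, and the second assertion follows.

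Finally, (C.4) is Lemma 2.1 with $\Omega=2w/\rho$ and $H=T(w^{1/2})$. $\square$

We often use (C.4) when $b$ reaches a level from one side for the first time during $[t-\Delta,t]$. In that case $\tau=t$.

### 4.2. A Single Pulse

Call $t_0\ge0$ a *quiet entry* if $\beta(t_0)\in[-3,6]$ and $\beta\notin[-3,6]$ on $[t_0-T(\rho^{12}),t_0)\cap[0,\infty)$. Put

$$
\gamma=R\big[\tau_+^\alpha/\Gamma(1+\alpha)\big](1)>0,\qquad h=T(\gamma\rho^{-4}).
$$

**Lemma 4.1.** *Let $t_0$ be a quiet entry, and let $\rho,w,M,T,\Delta,h$ denote the values at $t_0$. Then $q$ and $z$ vary by $O(\rho^4)$ on $[t_0,t_0+3h]$. There is $t_1\in[t_0+h/2,t_0+2h]$ such that $b>12w$ on $[t_1+\Delta,t_1+3\Delta]$. Moreover,*

$$
R(t)\ge c\rho^8h\,(t-t_0)^{-1-\alpha},\qquad t\ge t_0+h/4. \tag{4.4}
$$

*Proof.* *Step 1: the parameters are almost constant.* The entry is quiet. Hence (B.2) shows that, on $[t_0-2T(\rho^8),t_0]$, we have $R\le C\rho^{12}M$ and the functions $q,z$ vary by $O(\rho^4)$.

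After $t_0$ their derivatives are $O(M)$ as long as $\rho(t)\le2\rho$. By (B.2) and continuity, they vary by $O(Mh^\alpha)=O(\rho^4)$ on $[t_0,t_0+3h]$. On both segments, therefore, the parameters in (3.3) change by factors $1+O(\rho^3)$. By (C.1) and (C.3),

$$
|b|^J\le C\rho^8M\qquad\text{on }[t_0-T(\rho^8),t_0]. \tag{4.5}
$$

Let $S$ be the fractional integral of the part of $M(t)\chi(t)$ with $t>t_0$. By (B.2), on $[t_0,t_0+3h]$,

$$
R[s-S]\le C\rho^{12}M,\qquad s-S=s(t_0)+O(\rho^{16}). \tag{4.6}
$$

On $[t_0,t_0+3\Delta]$, inequality (1.2) gives $R[S]\le CMw^{1/2}$. Hence $R\le C\rho^{12}M$ there too.

*Step 2: capture.* We claim that $-3.5w<b<6.5w$ on $[t_0,t_0+3\Delta]$.

If $t_0>0$, the motion enters through $b=6w$ or $b=-3w$. Apply Lemma 2.2 to $-b$ in the first case and to $b$ in the second, with

$$
A=\rho^6M,\qquad\varepsilon=C\rho^8M,\qquad H=T(\rho^8),\qquad\Omega=2w/\rho,\qquad\eta=w/2 .
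$$

The term with $\chi_{2,3}$ vanishes on $[t_0-H,t_0]$ and near the entry level. So the hypotheses follow from (3.3), Step 1 and (C.3). This gives the claimed bound on the side of entry.

On $(t_0,t_0+3\Delta]$ we have

$$
Db\le-\tfrac12\rho^6M\ \text{ if }\ 1.5w\le b\le6.5w,\qquad Db\ge\tfrac12\rho^6M\ \text{ if }\ -3.5w\le b\le-1.5w. \tag{4.7}
$$

Thus (C.4), applied at a first hitting time, gives the bound on the other side. It gives both bounds when $t_0=0$. The claim follows.

Applying (C.4) and (4.7) once more, we obtain $|b|<1.5w$ on $[t_0+2\Delta,t_0+3\Delta]$.

*Step 3: growth of $R$.* At the level $b=-1.8w$ we have $Db\ge\rho^6M/2$, because $R\ge0$. By (C.4), this level is not reached on $[t_0+2\Delta,t_0+3h]$.

Let $t_1$ be the first time after $t_0+3\Delta$ when $b=4.5w$, with $t_1=\infty$ if there is none. Then $\chi=1$ on $[t_0+2\Delta,\min\{t_1,t_0+3h\}]$. Put $S_0(t)=M(t-t_0)_+^\alpha/\Gamma(1+\alpha)$. For $t_0\le t\le\min\{t_1+3\Delta,t_0+3h\}$,

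$$
|S-S_0|\le C\rho^3Mh^\alpha+CM\Delta^\alpha\le C\rho^7 .
$$

By (1.2), $R[S-S_0]\le C\rho^7M$. Also, $R[S_0](t)=\gamma M^2(t-t_0)^\alpha$. The seminorm property and (4.6) give, for the same times,

$$
R(t)=\rho^4M\Big(\Big(\frac{t-t_0}h\Big)^\alpha+O(\rho^{3/2})\Big). \tag{4.8}
$$

Between $t_0+3\Delta$ and $t_1$, the function $b$ must reach $2.5w$. At the first such time, (C.4) gives $R\ge(1-o(1))\rho^4M$. Hence $t_1\ge t_0+h/2$.

If $t_1>t_0+2h$, then $Db\ge(2^\alpha-1-o(1))\rho^4M$ on $[t_0+2h-\Delta,t_0+2h]$. This contradicts (C.4), so $t_1\le t_0+2h$.

On $[t_0,t_0+h/4]$ we have $s=s(t_0)+S_0+O(\rho^7)$. The squared $L^2$ distance from this function to any constant is at least $c\rho^8h$. This proves (4.4).

*Step 4: ejection.* Apply Lemma 2.2 to $b$ on $[t_1,t_1+3\Delta]$, with

$$
A=\rho^4M\Big(\frac{t_1-t_0}h\Big)^\alpha,\qquad\varepsilon=C\rho^{11/2}M,\qquad H=T(\rho^8),\qquad\Omega=3w/\rho,\qquad\eta=0.4w .
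$$

On $[t_1-H,t_1]$ we have $F\le C\rho^6M$ by (4.5) and Steps 2–3. So $Db\le A+\varepsilon$ by Step 1 and (4.8). The bound involving $\Omega$ follows from (C.3). On $[t_1,t_1+3\Delta]$, whenever $4.1w\le b\le12w$, we have $F\ge-C\rho^6M$ and hence $Db\ge A-\varepsilon$.

The lemma gives $b>4.1w$ on $[t_1,t_1+3\Delta]$. Since $Db\ge A/2$ there whenever $b\le12w$, property (C.4) yields $b>12w$ on $[t_1+\Delta,t_1+3\Delta]$. $\square$

We call the interval $(t_0,t_1+\Delta]$ a *pulse*.

### 4.3. Succession of Pulses

The first time at which $\beta\in[-3,6]$ is a quiet entry by definition. The next lemma shows that the same is true after every pulse.

**Lemma 4.2.** *Let $t_0'$ be the first time after a pulse at which $\beta\in[-3,6]$. Then $t_0'$ is a quiet entry. Moreover, $|q|\le2\rho^2$ at some time between that pulse and $t_0'$.*

*Proof.* Let the pulse be $(t_0,t_1+\Delta_0]$, where $\Delta_0=\Delta(t_0)$. Let $t<t_0'$ be the first later time at which $\beta=9.5$. By Lemma 4.1, $t>t_1+3\Delta_0$.

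The segment $[t-\Delta(t),t]$ lies after the pulse. Otherwise (4.3) and Lemma 4.1 would give $\Delta(t)<2\Delta_0$, which is incompatible with $t>t_1+3\Delta_0$.

Take $\tau$ from (C.4) with the lower sign. Then $9.5\le\beta(\tau)\le10$ by (4.3). Hence (3.3) and (3.4) give

$$
(\rho^6M\zeta+R)(\tau)\le2Mw^{1/4}. \tag{4.9}
$$

It follows that $\zeta(\tau)<1$, so $|q(\tau)|\le2\rho(\tau)^2$.

Suppose that $t_0'$ is not quiet. Then the pulse ends within $T(\rho^{12})$ of $t_0'$, so the parameters at all these times are comparable. Thus $\tau-t_0\lesssim M^{-1/\alpha}\lesssim h$. By (4.4), $R(\tau)\gtrsim M$, which contradicts (4.9). $\square$

By induction, $[0,\vartheta]$ contains a finite sequence of disjoint pulses, and $u_1=-\lambda q$ at all other positive times.

**Lemma 4.3.** *If $t\ge t_*$ does not belong to a pulse and $|q(t)|\le\rho^2/2$, then $R(t)\ge\lambda$.*

*Proof.* If a pulse meets $[t-T(w^4),t]$, then (4.4) gives $R(t)\gtrsim Mw^{4+4/\alpha}$. This suffices because $K\ge5+4/\alpha$.

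Suppose that no pulse meets this segment. By (B.2), on $[t-T(w^3),t]$ we have $R\le CMw^4$, and $q,z$ vary by $O(w)$. Hence $\zeta=0$ there. Since $\beta\notin(-3,6)$, it follows that

$$
\operatorname{sign}(b)\,Db\le-|b|^J+R\le-Mw^2
$$

on this segment. But Lemma 2.1, with $\Omega=2$ and $H=\infty$, gives a point of the segment where $\operatorname{sign}(b)\,Db\ge-CMw^3$. This is a contradiction. $\square$

## 5. Stabilization Theorem

**Theorem 5.1.** *Let $\alpha\in(0,1)$, let $k\ge1$ be an integer, and let $f$ satisfy (f.1), (f.2). Then there are a feedback $U\in C^k(\mathbb R^3,\mathbb R^2)$ with $U(0)=0$ and numbers $\delta,\theta,C>0$ with the following property. For every $\|x_0\|\le\delta$, system (3.1) with $u=U(x)$ and $x(0)=x_0$ has a unique solution on $[0,\infty)$, and*

$$
\|x(t)\|\le C\min\{\|x_0\|^{1/2},\,t^{-\theta}\},\qquad t>0. \tag{5.1}
$$

*After the linear normalization of Sect. 3, the feedback is given by (3.3).*

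*Proof.* If $\rho_0=0$, then $x_1=x_3=0$ and $Dx_2=-x_2^J$. By (A.2) and Lemma 2.1, $|x_2(t)|\le\min\{|x_2(0)|,Ct^{-\alpha/J}\}$, as required.

Let $\rho_0>0$. The inequalities (4.1) are strict at $t=0$. We show that, if they hold on a finite segment $[0,\vartheta]$, then they are strict there. By continuity, they then hold for all $t$. For the bound on $b$, this follows from (C.2).

We use the following fact about nonnegative functions $g$:

$$
\int_{t/2}^t(t-\tau)^{\alpha-1}g(\tau)\,d\tau\le Cr(t)^2\ \text{ for all }t\le\vartheta\quad\Longrightarrow\quad I^\alpha g\le Cr^2. \tag{5.2}
$$

Indeed, $t-\tau\ge2^i(2^{-i}t-\tau)$ on $[2^{-i-1}t,2^{-i}t]$. So this segment contributes at most $C2^{-i(1-\alpha)}r(2^{-i}t)^2$ to $I^\alpha g(t)$. Since $r(2^{-i}t)\le2^{i\alpha/(P+1)}r(t)$, the contributions are summable by (4.2).

*Step 1: remote pulses.* Call a pulse *remote* if it is the first one or if it starts at a time when $q\ge r^{3/2}$. Let $g=(1+f)M\chi$ on remote pulses and $g=0$ elsewhere. We claim that

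$$
0\le e:=I^\alpha g\le Cr^2. \tag{5.3}
$$

Let a remote pulse other than the first start at $t_0$. Lemma 4.2 gives a time $\tau<t_0$, after the preceding pulse, at which $|q|\le2\rho^2$. If $\tau\in W(t_0)$, then $q(t_0)-q(\tau)\ge r(t_0)^{3/2}/2$. We always have $Dq\ge-2\lambda|q|$, and $|Dq|\le2\lambda|q|$ on $[\tau,t_0]$. So (B.1), applied to $-q$, gives $r^{3/2}\lesssim\lambda(t_0-\tau)^\alpha$. Whether or not $\tau\in W(t_0)$, we obtain $t_0-\tau\gtrsim H(t_0)$.

Thus the number of remote pulses meeting $[t/2,t]$ is $\lesssim1$. The last of them contributes $O(Mh^\alpha)=O(\rho^4)=o(r^2)$ to the integral in (5.2), with the parameters taken at its start. Each of the others contributes

$$
\lesssim MhH^{\alpha-1}\lesssim(\lambda/M)^{(1-\alpha)/\alpha}\le w^{1-\alpha}.
$$

Now (5.2) gives (5.3).

*Step 2: the bound for $q$.* Put $p=q-e$. If $p\ge r$, the current time is not in a non-remote pulse, by Lemma 4.1. If $p\le-r$, then $q\le p/2$, and pulses can only increase $Dp$. Consequently, for $t>0$,

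$$
\operatorname{sign}(p)\,Dp\le-c|p|^{P+1}\qquad\text{whenever }|p|\ge r .
$$

By (A.2), $|p|\le\rho_0$. Apply Lemma 2.1 to $\pm p$ with $\Omega=2\rho_0$, an infinite past window, and the length $H(t)$. At the resulting time $\tau$, either $|p(\tau)|\le r(\tau)\le2r(t)$ or $|p(\tau)|^{P+1}\le C\rho_0H(t)^{-\alpha}\le Cr(t)^{P+1}$. Together with (5.3), this proves

$$
|q|\le Cr. \tag{5.4}
$$

*Step 3: the initial behaviour of $z$.* Put $z_0=z(0)$. Define $\bar t>t_*$ by $r(\bar t)=|z_0|/4$, with $\bar t=\infty$ if $z_0=0$. We claim that

$$
|\bar e|\le Cr^2,\qquad\text{where }\bar e=I^\alpha(\mathbf 1_{(0,\bar t]}Dz). \tag{5.5}
$$

Suppose that $|z|\le5r$ on $[0,t']$, where $t'\le\bar t$. Then $\rho\le Cr$ and $\lambda|q|\le Ct^{-\alpha}$ there. Since $|u_1|\le u_1+2\lambda|q|$ and $I^\alpha u_1=s-s(0)$, we have

$$
I^\alpha(|u_1|+t^{-\alpha})\le C\qquad\text{on }(0,t'].
$$

Where $|b|\le w/\rho$, (3.2) gives $|f|\le Cr^2$. At the other times $\chi=0$, and (C.2) gives $M\le t^{-\alpha}$, so $|u_1|\le\lambda\le r^2t^{-\alpha}$. In both cases $|Dz|\le Cr^2(|u_1|+t^{-\alpha})$.

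Hence (5.2) applies to $\mathbf 1_{(0,t']}|Dz|$. In particular, $|z|\le4r+Cr^2<5r$ on $[0,t']$. By continuity we may take $t'=\min\{\bar t,\vartheta\}$, and (5.5) follows. We have also shown that

$$
|z-z_0|\le Cr^2,\qquad\rho\le Cr\qquad\text{for }t\le\bar t. \tag{5.6}
$$

*Step 4: the lower bound for $\rho$.* Let $t\le\bar t$. If $|z_0|\ge r(t)/8$, then $\rho(t)\ge r(t)/9$ by (5.6).

Otherwise $|p(0)|\ge\rho_0/2$. Suppose that $|p|=r/8$ at a first time $\tau\le t$. On $[0,\tau]$ we have $|q|\ge r/9>2\rho^2$. By Lemma 4.2, a second pulse has not started, so $Dp=-(1+f)\lambda q$. Also $\rho(\tau)\le r(\tau)/4$. Using (A.2), we obtain

$$
\frac{3\,r(\tau)^{P+1}}{8\,\Gamma(1-\alpha)}\le|Dp(\tau)|\le2\Big(\frac{r(\tau)}4\Big)^{P+1},
$$

which contradicts (4.2). Hence $\rho(t)\ge r(t)/9$ in this case too.

For later times put $y=\operatorname{sign}(z_0)(z-\bar e)$. Up to $\bar t$, this function equals $|z_0|=4r(\bar t)$. Suppose that $y(t)=r(t)=:\ell$ at a first time $t>\bar t$. Let $\tau$ minimize $\varphi=y+\ell^{3/2}s$ on $[0,t]$.

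Then $y(\tau)\le2\ell<|z_0|$, so $\tau>\bar t$ and $r(\tau)\le y(\tau)\le2\ell$. By (5.4), (5.5), (C.2) and (3.2), at the time $\tau$ we have $\rho\le C\ell$ and $|f|\le C\ell^2$. Therefore

$$
D\varphi(\tau)=\big(\operatorname{sign}(z_0)f+\ell^{3/2}\big)u_1\ge-2\ell^{3/2}\lambda|q|\ge-C\ell^{P+5/2}.
$$

On the other hand, (A.2) gives $D\varphi(\tau)\le-c\ell\tau^{-\alpha}\le-c\ell^{P+2}$. This is a contradiction. Thus $y>r$ and $\rho\ge r/2$ for $t\ge\bar t$. The lower bound in (4.1) is therefore strict.

*Step 5: the upper bound for $\rho$.* Suppose that $\rho(t)=r(t)^{1-11/P}=:\ell$ at some time $t$. On $W(t)$ we have $\rho\le2\ell$, and $q=o(\ell)$ by (5.4). Put $\sigma=\operatorname{sign}z(t)$ and

$$
V(s)=-\sigma\int_0^s\psi(v)\,dv\ \text{ if }\sigma s\le0,\qquad V(s)=0\ \text{ if }\sigma s>0 .
$$

By (3.2), $V$ is convex and of class $C^2$ on $[-\varepsilon_0,\varepsilon_0]$, and $V''(s)\ge|s|/2$ for $\sigma s\le0$. If $\sigma s\le-\ell/2$, then $V''\ge\ell/8$ within distance $\ell/4$ of $s$. Taylor's formula then gives

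$$
V(s')-V(s)-V'(s)(s'-s)\ge c\ell^2(s'-s)^2,\qquad|s'|\le\varepsilon_0. \tag{5.7}
$$

At the beginning of a pulse $R$ is still small, and we compensate for this by a correction. Consider the pulses that meet $W(t)$ and start with $\rho\ge\ell/4$. Let $\tau_i$ be their starting times and $h_i=h(\tau_i)$. The numbers $h_i$ are within constant factors of $h(t)$, and the times $\tau_i$ are at least $c\,h(t)$ apart. Put

$$
g_*=\ell^{13/2}M(t)\sum_i\Big(\mathbf 1_{(\tau_i,\tau_i+h_i/4]}-\mathbf 1_{(\tau_i+h_i/4,\tau_i+h_i/2]}\Big).
$$

Each bracket has integral zero. So its fractional integral at the time $\tau_i+v$ is $O(h^\alpha\min\{1,(h/v)^{2-\alpha}\})$. Since $2-\alpha>1$, summation gives $|I^\alpha g_*|\le C\ell^{13/2}Mh^\alpha=o(\ell)$.

Consider the function

$$
\varphi=\sigma z+V(s)+\ell^6q^2-I^\alpha g_* .
$$

On $W(t)$ it equals $\sigma z+o(\ell)$. Lemma 2.1 gives $\tau\in W(t)$ such that

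$$
\sigma z(\tau)\ge(1-o(1))\ell,\qquad D\varphi(\tau)\ge-CH(t)^{-\alpha}\ge-Cr(t)^P. \tag{5.8}
$$

By (5.6), $\tau>\bar t>t_*$. At the time $\tau$ we therefore have $|b|\le w/\rho$ by (C.2), and $\sigma s=\sigma q-\sigma z\le-\ell/2$. From (A.3), (3.2), (3.4) and (5.7) we obtain, at this time,

$$
\begin{aligned}
D\varphi&\le\sigma(f-\psi(s))u_1-c\ell^2R+2\ell^6q(1+f)u_1-g_*\\
&\le Cw\lambda-\ell^6\lambda q^2+C\ell^7M\chi-c\ell^2R-g_* .
\end{aligned}
$$

If $\tau$ belongs to a pulse, that pulse is among those selected above. There are three cases.

- If $\tau\in(\tau_i,\tau_i+h_i/4]$, then $g_*\ge c\ell^{13/2}M$, and this term dominates the positive terms.
- If $\tau$ lies in the remaining part of a pulse, then $R\ge c\ell^4M$ by (4.4). The term $c\ell^2R$ dominates the positive terms and $|g_*|$.
- If $\tau$ lies in no pulse, then $\chi=g_*=0$. Either $|q|\ge\rho^2/2$, or $R\ge\lambda$ by Lemma 4.3.

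In every case

$$
D\varphi(\tau)\le-c\ell^{P+10}=-c\,r(t)^{P-1-110/P}.
$$

This contradicts (5.8). Hence the upper bound in (4.1) is strict as well.

Thus (4.1) holds for all $t\ge0$. The solution stays in the ball $\|x\|<\varepsilon_0$, so the cut-off does not affect it. Finally,

$$
\rho\le r^{1/2},\qquad r\le\min\{\rho_0,\,t^{-\alpha/(P+1)}\}.
$$

Together with (C.2), these inequalities give (5.1) with $\theta=\alpha/(2P+2)$. $\square$

## 6. Examples

**The chained nonholonomic integrator.** Theorem 5.1 applies to

$$
{}^CD^\alpha x_1=u_1,\qquad{}^CD^\alpha x_2=u_2,\qquad{}^CD^\alpha x_3=x_2u_1. \tag{6.1}
$$

This system is invariant under the map $(x_1,x_2,x_3,u)\mapsto(\nu x_1,\nu x_2,\nu^2x_3,\nu u)$. Hence the feedback $\nu U(x_1/\nu,x_2/\nu,x_3/\nu^2)$ also stabilizes it. For large $\nu$, the domain of attraction contains any prescribed bounded set.

**The unicycle.** Consider

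$$
{}^CD^\alpha y_1=v\cos\phi,\qquad{}^CD^\alpha y_2=v\sin\phi,\qquad{}^CD^\alpha\phi=\omega .
$$

Put $x=(y_1,\phi,y_2)$, $u_1=v\cos\phi$ and $u_2=\omega$. Near $\phi=0$ we obtain (3.1) with $f=\tan x_2$. Hence the position and the heading are locally stabilized together by a $C^k$ function of their current values.

The first example also answers the question about the index.

**Corollary 6.1.** *For every $\alpha\in(0,1)$, every $n\ge3$ and every integer $k\ge1$, there is a $C^k$ vector field $G$ on $\mathbb R^n$ with the following properties. The origin is a locally asymptotically stable equilibrium of ${}^CD^\alpha x=G(x)$. The image of $G$ contains no neighbourhood of zero, and the index of $G$ at the origin is $0$.*

*Proof.* Take the closed-loop field of (6.1), and add the equations ${}^CD^\alpha x_j=-x_j$ for $j>3$. The origin is locally asymptotically stable by Theorem 5.1. It is an isolated zero, because every zero gives a constant solution. The field takes no nonzero value on the third coordinate axis. Thus the map $G/\|G\|$ from a small sphere to the unit sphere is not onto, and its degree is zero. $\square$

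## 7. Conclusion

For every order $\alpha\in(0,1)$, the nonholonomic systems (3.1) satisfying (f.1), (f.2) are locally asymptotically stabilizable by a static feedback of any prescribed finite smoothness. Brockett's condition and the index formula are therefore not necessary for Caputo systems. The stabilizing effect comes from the term that is discarded in (0.1).

The theorem concerns the standard Caputo initial value problem. It does not assert stability under arbitrary prehistories or persistent disturbances. The feedback depends on $\alpha$ and its decay exponent is small, so the result establishes existence and is not a practical design.

Nonlinear changes of state variables do not commute with the Caputo derivative. For this reason the theorem does not cover the symmetric integrator with third equation ${}^CD^\alpha x_3=x_1u_2-x_2u_1$, although that system is equivalent to (6.1) when $\alpha=1$. That case, and the description of all Caputo systems stabilizable by static feedback, are left open.
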